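# Private Online Learning with Finitely Many Mistakes under Gradual Privacy Expiration

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, a class of $N$ hypotheses can be learned online with at most $\log_2 N$ mistakes, however long the stream is. Under pure differential privacy, the number of mistakes must grow with the length of the stream, even for three hypotheses. We determine how fast privacy has to expire for finite mistake bounds to return.

Suppose that an example seen $d$ steps ago may suffer privacy loss $\varepsilon g(d)$. For every nontrivial class and every $\varepsilon>0$, a finite mistake bound against oblivious adversaries is possible if and only if the class is finite and $g(d)=\Omega(\log d)$. Against adaptive adversaries, it is possible if and only if the class is finite and $g(d)=\Omega(d)$. At the logarithmic threshold, we give a learner that makes $O(\varepsilon^{-1}\log N\log(N/\varepsilon))$ expected mistakes over an infinite stream. For constant $\varepsilon$, this is optimal up to a factor $O(\log\log N)$.

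## 1 Introduction

A system that learns from a stream and keeps publishing its model reuses each example indefinitely. Differential privacy caps the total leakage about an example by a constant. *Privacy with expiration*, introduced by Bolot et al. [4], lets the cap grow with the age of the example. Andersson et al. [1] developed gradual expiration as an alternative to periodically refreshing privacy budgets, a practice under which the loss grows linearly. They showed that polylogarithmic growth already improves the error of continual counting. They also asked about slower growth and about other problems, in particular learning.

We study the basic requirement that a learner eventually stops making mistakes. Finite mistake bounds are the foundation of online classification [15], and pure differential privacy rules them out [13]. We find the exact rates of expiration that restore them.

- *Fixed streams.* Logarithmic growth is necessary and sufficient, and its leading constant can be arbitrarily small. The number of mistakes is then polylogarithmic in the size of the class.
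- *Streams that react to the published models.* Linear growth is necessary and sufficient. Here the growth rate caused by refreshing budgets cannot be avoided.

**Related Works.** Golowich and Livni [10] and Lyu [16] gave approximately private online learners for Littlestone classes, with mistake bounds that depend on the stream length $T$. Sanyal and Ramponi [20] asked whether such dependence is necessary. Lower bounds were proved by Cohen et al. [5], Dmitriev et al. [6] and Li, Wang and Ye [13], and more recently by Sanyal [19]. In particular, [13] shows that every nontrivial class requires $\Omega(\log T)$ mistakes under pure privacy. Bounds independent of $T$ are known in the approximately private *prediction* model [5, 12], where the classifier is not published.

For $N$ hypotheses and pure privacy, Asi et al. [2] obtain $O(\varepsilon^{-1}\log N\log(NT))$ mistakes with constant probability. See Li and Ye [14] for later work on small losses.

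Without expiration, the optimal error of continual counting is now known [3, 11]. With expiration of order $\log^\lambda d$, the counter of [1] has bounded variance when $\lambda>3/2$. Running one such counter per hypothesis and following the noisy leader gives $O(N^2/\varepsilon)$ expected mistakes on a fixed stream, by Chebyshev's inequality. This is the closest consequence of earlier work that we know. We lower the expiration to the exact threshold, where that counter's variance is unbounded, and we improve the dependence on $N$ exponentially.

### 1.1 Our Contributions

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A learner publishes an initial classifier $f_0$. At time $t\ge1$ it receives an example $(x_t,y_t)$ and then publishes $f_t:\mathcal X\to\{0,1\}$, which need not belong to $\mathcal H$. It makes a *mistake* at time $t$ if $f_{t-1}(x_t)\ne y_t$.

**Definition 1.1** ([1, 4]). Let $g:\mathbb N\to\mathbb R_{\ge0}$ be non-decreasing. A learner is *$\varepsilon$-private with expiration $g$* if the following holds for all $j\le\tau$ and all pairs of streams that differ only at time $j$. The probabilities that the two streams give to any event about $(f_0,\dots,f_\tau)$ are within a factor $e^{\varepsilon g(\tau-j)}$.

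Privacy is required on all streams. Accuracy is required on *realizable* streams, whose labels are given by a target $h^*\in\mathcal H$. An *oblivious* adversary fixes the stream in advance. An *adaptive* adversary chooses $x_t$ using the published classifiers. Our adaptive upper bound lets it see $f_0,\dots,f_{t-1}$, and our lower bound needs only $f_0,\dots,f_{t-2}$.

A learner has *mistake bound* $M$ if its expected number of mistakes is at most $M$ for every adversary and every stream length. A class is *nontrivial* if two of its members agree at some point and disagree at another. Every class with at least three members is nontrivial.

**Theorem 1.2.** *Let $\mathcal H$ be nontrivial, let $\varepsilon>0$, and let $g$ be any expiration function. There is an $\varepsilon$-private learner with expiration $g$ and a finite mistake bound*

1. *against oblivious adversaries, if and only if $\mathcal H$ is finite and $\liminf_{d\to\infty}g(d)/\log d>0$;*
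2. *against adaptive adversaries, if and only if $\mathcal H$ is finite and $\liminf_{d\to\infty}g(d)/d>0$.*

The next two theorems concern oblivious adversaries. Write $g_\lambda(d)=\log_2^\lambda(d+2)$.

**Theorem 1.3.** *Let $|\mathcal H|=N\ge2$ and $\varepsilon\in(0,1]$. There is an $\varepsilon$-private learner with expiration $g_1$ and mistake bound*
$$O\big(\varepsilon^{-1}\log N\,\log(N/\varepsilon)\big).$$
*For constant $\lambda\in(0,1)$ and given $T$, there is an $\varepsilon$-private learner with expiration $g_\lambda$ whose expected number of mistakes in $T$ steps is*
$$O\big(\varepsilon^{-1}\log N\,(\log(N/\varepsilon)+\log^{1-\lambda}T)\big).$$

**Theorem 1.4.** *Let $\varepsilon\in(0,1]$, $N\ge 2$ and $\ell=\log(2+\varepsilon^{-1}\log N)$. With expiration $g_1$, every class of size $N$ requires mistake bound $\Omega(\log N/(\varepsilon\ell))$. The class of parities on $\log_2N$ bits requires $\Omega(\log^2N/(\varepsilon\ell))$. With expiration $g_\lambda$, $\lambda<1$, every nontrivial class requires $\Omega(\varepsilon^{-1}\log^{1-\lambda}T)$ expected mistakes in $T$ steps, for all large $T$.*

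So at the threshold, for constant $\varepsilon$, the optimal mistake bound of *every* class is polynomially related to $\log|\mathcal H|$. This holds even for classes of Littlestone dimension one, which need a single mistake without privacy.

### 1.2 Technical Overview

The learner of Asi et al. [2] monitors its mistakes with the sparse vector technique. When there are too many, it draws a new hypothesis by the exponential mechanism [17]. We use this idea and their potential function. Removing the horizon raises three difficulties.

**Infinitely many time scales.** As in [1], we give separate budgets to different time scales. At each scale we run a private partition mechanism in the style of Dwork et al. [7]. Under logarithmic expiration, each range of ages from $d$ to $d^2$ can hide about $1/\varepsilon$ mistakes, and there are infinitely many such ranges.

We split each high range into about $1/\varepsilon$ bands, and let each example spend the whole budget of that range on one random band. Counting within a band then becomes exact with high probability. This replaces a divergent sum of errors by a single sampling error. Random choices of scale have been used for a different purpose in local privacy [9].

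**False alarms must not use old data.** A learner that reacts to boundedly many examples must also raise false alarms forever. Resampling from the old data at each alarm would cause linear privacy loss. We scale the parameter of the exponential mechanism by the true number of mistakes behind the alarm. The cost to old examples is then governed by the number of mistakes, however many alarms there are.

**False alarms must become harmless.** A separate filter suppresses hypotheses that have erred often. It is slow, but it leaves only $\mathrm{poly}(N/\varepsilon)$ time steps at which mistakes are a real risk. A union bound over these steps replaces the union bound over the stream.

## 2 Preliminaries

We write $G(d)=\varepsilon g(d)$, and $c_t(h)$ for the number of errors of $h$ on the first $t$ examples. A finite class comes with a fixed order. A Laplace variable $\nu\sim\mathrm{Lap}(1/\eta)$ satisfies $\Pr[|\nu|\ge a]=e^{-\eta a}$. Random variables are drawn only when needed. Implied constants may depend on $\lambda$.

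**Helpful facts.** The first fact follows by changing one example at a time.

**Fact 2.1** (Group privacy). *Suppose two streams agree before time $j$ and differ in at most $k$ places. Then their output distributions up to time $\tau\ge j$ are within a factor $e^{kG(\tau-j)}$.*

**Fact 2.2** (Sparse vector [8, Section 3.6]). *Let $q_1,q_2,\dots$ have sensitivity one, and let $\zeta,\nu_1,\nu_2,\dots\sim\mathrm{Lap}(1/\eta)$ be independent. Reporting the tests $q_i+\nu_i\ge\theta+\zeta$ up to the first success is $3\eta$-differentially private.*

The usual proof shifts $\zeta$ by one and the successful $\nu_i$ by two.

**Fact 2.3.** *Let $X_1,\dots,X_n\in[0,B]$ be adapted, with conditional means $\mu_i$ given the past. For $a\ge0$, each of the following events has probability at most $e^{-a}$:*
$$\sum X_i>2\sum\mu_i+Ba,\qquad\qquad \sum X_i<\tfrac12\sum\mu_i-Ba.$$

*Proof.* By convexity, the conditional means of $e^{X_i/B}$ and $e^{-X_i/B}$ are at most $e^{2\mu_i/B}$ and $e^{-\mu_i/(2B)}$. Apply Markov's inequality to the two resulting supermartingales. ∎

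## 3 Warmup

We first prove that both rates in Theorem 1.2 suffice, with mistake bounds polynomial in $N$. Throughout Sections 3 and 4, $|\mathcal H|=N\ge2$ and $\varepsilon\le1$.

### 3.1 A Simple Learner with Linear Privacy Expiration

**Lemma 3.1.** *There is an $\varepsilon$-private learner with expiration $g(d)=d+1$ and mistake bound $O(N^2/\varepsilon)$ against adaptive adversaries.*

Define $q$ by $1-q=e^{-\varepsilon/(2N)}$. When $h$ first errs, at time $e(h)$, draw a hidden integer delay $Z\ge0$ with $\Pr[Z\ge a]=(1-q)^a$. The hypothesis *retires* at time $e(h)+Z$. At every time before it retires, $h$ *signals* independently with probability $q$. Let $f_0\in\mathcal H$. Let $f_t$ be the first hypothesis that signals at time $t$, or $f_{t-1}$ if none does.

**Privacy.** Given the stream, the signals of different hypotheses are independent. Change the example at time $j=\tau-d$. If this changes $e(h)$, then both values are at least $j$.

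Let $P_e$ be the law of the signals of $h$ up to time $\tau$ when $e(h)=e\ge j$. With probability at least $(1-q)^{d+1}$, retirement occurs after $\tau$. Given any retirement time, the law is $P_\infty$ conditioned on silence during at most $d+1$ steps. Hence
$$(1-q)^{d+1}P_\infty\le P_e\le(1-q)^{-(d+1)}P_\infty .$$
The loss is therefore at most $\varepsilon(d+1)/N$ per hypothesis.

**Accuracy.** A hypothesis $h$ causes no mistakes before time $e(h)$. It is never published again once it has retired and $h^*$ has then signalled. In expectation, this period lasts at most $1+2/q=O(N/\varepsilon)$ steps. Summing over $h$ proves the lemma. ∎

### 3.2 Recording Events with Logarithmic Privacy Expiration

Our main tool reads bits $b_1,b_2,\dots$ and publishes weighted time intervals, called *tickets*, that account for the ones in the stream. It has a privacy parameter $\eta\in(0,1]$ and a confidence parameter $L\ge1$.

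Fix $\lambda\in(0,1]$. If $\lambda<1$, we consider times up to $T$ and put $\Lambda=\log_2^{1-\lambda}(2T)$. If $\lambda=1$, we put $T=\infty$ and $\Lambda=1$.

**Levels.** Level $k\ge0$ has budget $\eta_k=\eta2^{\lambda k}$. If $\lambda=1$, let $r$ be the power of two in $[12/\eta,24/\eta)$, and call level $k$ *split* if $\eta_k\ge12(L+2k+3)$. If $\lambda<1$, let $r=1$ and split no level. Put $r_k=r$ on split levels and $r_k=1$ on the others. Define
$$w_k=\frac{2^k}{r_k},\qquad\theta_k=\frac{2(L+w_k+2k+3)}{\eta_k}.$$
On a split level, $2^k>r$, so $w_k$ is an integer. There we also have
$$\theta_k\le\frac16+\frac2{r\eta}\le\frac13. \tag{1}$$

**Bands.** Level $k$ consists of $r_k$ *bands*. Number all bands $i=0,1,\dots$ in order of level, and let $k(i)$ be the level of band $i$. Put $d_0=1$ and $d_{i+1}=2^{w_{k(i)}}d_i$. The first band of level $k$ has $d_i=2^{2^k-1}$.

Band $i$ divides the positive integers into consecutive *cells* of length $d_i$, and into consecutive *blocks* of length $d_{i+1}$. Let $\pi_i(t)$ be the largest multiple of $d_i$ not exceeding $\max\{0,t-2d_i\}$, and put
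$$I_i(t)=(\pi_{i+1}(t),\pi_i(t)].$$
These intervals partition $[1,t-2]$. Each $I_i(t)$ starts at a block boundary and meets at most three blocks. Moreover,
$$2d_i\le t-j<3d_{i+1}\qquad\text{for all }j\in I_i(t). \tag{2}$$

> **Algorithm 1: Tickets**
>
> Each position $j$ independently *picks* one uniformly random band in each level.
>
> For each band $i$, with $k=k(i)$, and each of its blocks, start with an empty *segment* $S$. Process the cell of that block ending at $\sigma$ at time $\sigma+2d_i$, as follows.
>
> 1. Append the cell to $S$. Let $m$ be the number of $j\in S$ that have $b_j=1$ and picked band $i$.
> 2. If $m+\nu\ge2\theta_k+\zeta$, publish the ticket $(i,S,\omega)$ with weight $\omega=r_k(m+\nu')$, and start a new empty segment.
>
> Each cell has three independent $\mathrm{Lap}(1/\eta_k)$ variables. Here $\nu,\nu'$ belong to the current cell, and $\zeta$ belongs to the first cell of $S$.

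A ticket is *live* at time $t$ if $S\subseteq I_i(t)$. Live tickets have disjoint segments. The interval $I_i(t)$ consists of live segments and at most three unfinished segments, one per block.

**Privacy.** Put $c_\lambda=2/(1-2^{-\lambda})$ and
$$\Gamma(d)=\sum_{k:\,2^{2^k-1}\le d}2^{\lambda k}\ \le\ c_\lambda\, g_\lambda(d).$$

**Lemma 3.2.** *Fix the picks. Changing one bit at a position at least $j$ changes the density of any ticket history up to time $\tau$ by a factor at most $\exp(4\eta\Gamma(\tau-j))$.*

*Proof.* The history determines the segments, both finished and unfinished. Its density is a product over segments, since they use independent noise. The changed bit is counted in at most one segment of level $k$. It is counted in none if $2^{2^k-1}>\tau-j$, because its cell has not been processed yet. In the affected segment, the tests cost $3\eta_k$ by Fact 2.2, and the weight costs $\eta_k$. ∎

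**Accuracy.** Define
$$U=2+9\sum_{k\text{ unsplit},\ 2^k\le\log_2(2T)}\theta_k,\qquad W=\lceil U+rL\rceil,\qquad D=6W .$$
For $\lambda=1$ there are $O(\log(2L/\eta))$ unsplit levels, and each has $\theta_k=2/\eta+2(L+2k+3)/(\eta2^k)$. For $\lambda<1$ the terms $2w_k/\eta_k$ grow geometrically and sum to $O(\Lambda/\eta)$. In both cases,
$$D=O\big((L+\log(1/\eta)+\Lambda)/\eta\big). \tag{3}$$

**Lemma 3.3.** *Each $b_j$ may depend on the output before time $j$ and on external randomness. Fix $t\le T$. There is an event $\mathcal N_t$ of probability at least $1-e^{-L}$ with the following properties.*

1. *On $\mathcal N_t$, every ticket live at time $t$ has $m>\theta_k$ and $\frac12r_km\le\omega\le\frac32r_km$.*
2. *Fix $p\ge0$, and let $J$ be the set of positions of the ones numbered $p+1,\dots,p+D$. Outside a further event of probability at most $e^{-L}$, if $\mathcal N_t$ holds and all these ones have arrived by time $t$, then the live tickets meeting $J$ have total weight at least $W$.*

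*Proof.* Let $\mathcal N_t$ be the event that, for every band $i$, all noise variables of the cells in $I_i(t)$ have absolute value below $\theta_{k(i)}/2$. It fails with probability at most
$$\sum_k9r_k2^{w_k}e^{-(L+w_k+2k+3)}\le9e^{-3}e^{-L}\sum_k(2/e^2)^k\le e^{-L}.$$
On $\mathcal N_t$, a successful test implies $m>\theta_k$, which gives part 1.

A failed test implies $m<3\theta_k$. By (1), this means $m=0$ on a split level.

For $j\in I_i(t)$, let $\xi_j=r_{k(i)}$ if $j$ picked band $i$, and let $\xi_j=0$ otherwise. Put $\xi_{t-1}=\xi_t=1$. The last two positions and the unfinished segments contribute at most $U$ to $\sum_{j\in J}\xi_j$. By part 1, the weight in part 2 is therefore at least $\frac12(\sum_{j\in J}\xi_j-U)$.

Fix all other randomness and reveal the picks in order of position. Whether $j\in J$ is determined before the picks of $j$ are revealed, and $\xi_j\in[0,r]$ has conditional mean one. By Fact 2.3, the probability that all of $J$ has arrived and $\sum_{j\in J}\xi_j<D/2-rL$ is at most $e^{-L}$. Otherwise the weight is at least $\frac12(3W-W)=W$. ∎

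### 3.3 A Filter, and a First Learner at the Threshold

**Lemma 3.4.** *Let $\phi\ge0$ be an integer and let $L\ge\ln(2N/\varepsilon)$. There is an $(\varepsilon/2)$-private algorithm with expiration $g_\lambda$ that publishes nonempty sets $A_t\subseteq\mathcal H$. For an integer $R=O(N(L+\Lambda)/\varepsilon)$, the following hold on every fixed realizable stream.*

1. *For each $t$, with probability at least $1-2Ne^{-L}$, the set $A_t$ contains every $h$ with $c_t(h)\le\phi$.*
2. *The expected number of pairs $(t,h)$ such that $h\in A_{t-1}$, $h$ errs at time $t$, and $c_{t-1}(h)\ge\phi+R$ is $O(NRe^{-L})$.*

For every $h\in\mathcal H$ and integer $\ell\ge1$, take a copy of Algorithm 1 with privacy parameter $\varepsilon/(16c_\lambda N\ell^2)$ and confidence parameter $\ell L$. Its ones are the errors of $h$, except for the first $\phi$.

Let $V_t(h)$ be the largest $\ell\le t$ for which copy $(h,\ell)$ has a live ticket at time $t$, or zero if there is none. Let $A_t$ be the set of minimizers of $V_t$.

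**Privacy.** Changing example $j$ changes at most one input bit of each copy, at a position at least $j$. By Lemma 3.2, the total loss at age $d$ is at most $\frac\varepsilon4g_\lambda(d)\sum_\ell\ell^{-2}\le\frac\varepsilon2g_\lambda(d)$.

**Accuracy.** If $c_t(h)\le\phi$, the copies for $h$ have seen no ones. Lemma 3.3(1) then gives
$$\Pr[V_t(h)\ge\ell]\le2e^{-\ell L}. \tag{4}$$
Taking $\ell=1$ proves part 1.

By (3), we can choose $R=O(N(L+\Lambda)/\varepsilon)$ so that the value of $D$ in copy $\ell$ is at most $R\ell^3$. Suppose $c_t(h)\ge\phi+R\ell^3$. Then $\ell\le t$, and Lemma 3.3(2) gives $\Pr[V_t(h)<\ell]\le2e^{-\ell L}$. Together with (4) for $h^*$, this gives $\Pr[h\in A_t]\le4e^{-\ell L}$.

The values of $c_{t-1}(h)$ at the errors of $h$ are distinct. So the expectation in part 2 is at most $4NR\sum_{\ell\ge1}(\ell+1)^3e^{-\ell L}=O(NRe^{-L})$. ∎

**Proof of sufficiency in Theorem 1.2.** Take $\lambda=1$, $\phi=0$ and $L=\ln(2N/\varepsilon)$, and publish the first member of $A_t$. By Lemma 3.4(2), this learner has mistake bound $O(NR)$ against oblivious adversaries. Lemma 3.1 handles adaptive adversaries.

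Now let $\varepsilon>0$ be arbitrary. Suppose that $g(d)\ge c\,g_1(d)$, or respectively $g(d)\ge c(d+1)$, for all $d\ge B$. Run the corresponding learner with privacy parameter $\min\{1,c\varepsilon\}$ and delay its outputs by $B$ steps. The result is $\varepsilon$-private with expiration $g$. In both analyses, the delay adds at most $B$ mistakes per hypothesis. ∎

## 4 Proof of Theorem 1.3

Let $L=\lceil C\ln(2N\Lambda/\varepsilon)\rceil$ for a large constant $C$, and let $\eta=\varepsilon/(36c_\lambda)$. Take $W$ and $D$ from Section 3.2, and put $K=8DL$. By (3),
$$D=O\big((\log(N/\varepsilon)+\Lambda)/\varepsilon\big).$$
It suffices to give a private learner with $O(D\log N)$ expected mistakes.

> **Algorithm 2: Online learning with gradual privacy expiration**
>
> 1. Run the filter of Lemma 3.4 with $\phi=DL$.
> 2. Run Algorithm 1 with parameters $\eta,L$, where $b_t=1$ exactly at the learner's first $K$ mistakes.
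> 3. Whenever a ticket $s=(i,S,\omega)$ is published, let $m$ be its true count and put
> $$u_s=\max S+d_i,\qquad\kappa_s=\min\{1,m/\theta_{k(i)}\}.$$
> Draw $h_s\in\mathcal H$ with probability proportional to $\exp\big(-\kappa_s\min\{c_{u_s}(h)/D,\,L\}\big)$.
> 4. At time $t$, go through the live tickets from the latest segment to the earliest. Give each one voting power $\max\{0,\omega\}$, truncated so that the total never exceeds $W$.
> 5. Ticket $s$ votes with $h_s$ if $h_s\in A_t$, and with the first member of $A_t$ otherwise. Unused voting power also goes to that member. Publish the pointwise weighted majority $f_t$, breaking ties towards zero.

### Privacy

Fix all picks. Consider a transcript up to time $\tau$ consisting of the sets $A_t$, the tickets and the hypotheses $h_s$. This transcript determines every $f_t$.

Take two streams that differ at time $j$. With the transcript fixed, their sets of mistakes differ at most in $j$. So their bit sequences differ in at most two positions, both at least $j$.

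By the chain rule, the density of the transcript is a product of three terms: the probability of the filter's outputs, the density of the tickets on that fixed bit sequence, and the probabilities of the draws $h_s$. The first term costs $\frac\varepsilon2g_\lambda(\tau-j)$. The second costs $8\eta\Gamma(\tau-j)$ by Lemma 3.2.

For the third term, a ticket in band $i$ published by time $\tau$ has $u_s\le\tau-d_i$. So only the levels appearing in $\Gamma(\tau-j)$ are affected. Write $\kappa_s'$ for the value of $\kappa_s$ on the second stream. The exponent in step 3 changes by at most
$$L|\kappa_s-\kappa'_s|+\kappa_s/D,$$
and the logarithm of the probability of $h_s$ changes by at most twice this amount.

Each position is counted in at most one ticket per level. Summing over the tickets of level $k$ therefore gives $\sum|\kappa_s-\kappa_s'|\le2/\theta_k$ and $\sum\kappa_s\le K/\theta_k$. All draws of that level together cost at most
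$$2(2L+K/D)/\theta_k=20L/\theta_k\le10\eta_k .$$
The total loss is at most $\frac\varepsilon2g_\lambda(\tau-j)+18\eta\Gamma(\tau-j)\le\varepsilon g_\lambda(\tau-j)$. Averaging over the picks preserves this bound.

### Accuracy

Fix a realizable stream of any finite length at most $T$. All times below lie within this stream.

**Step 1: Few times matter.** Call $t$ *critical* if some $h$ with $c_{t-1}(h)<DL+R$ errs at time $t$. The critical times depend only on the stream, and there are at most $Q=N(DL+R)$ of them.

A mistake at time $t$ requires an error by some member of $A_{t-1}$. By Lemma 3.4(2), the expected number of mistakes at non-critical times is $O(NRe^{-L})$.

Let $\mathcal E$ be the event that there are no such mistakes and that the following hold for every critical $t$.

- **(E1)** The event $\mathcal N_{t-1}$ holds. Every $D$ successive ones before $t$ are met by tickets live at $t-1$ of total weight at least $W$.
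- **(E2)** The set $A_{t-1}$ contains every $h$ with $c_{t-1}(h)\le DL$.
- **(E3)** Every ticket $s$ live at $t-1$ with $\kappa_s=1$ has $c_{u_s}(h_s)\le D(L-1)$.

For a fixed $t$, (E1) fails with probability at most $(K+1)e^{-L}$, and (E2) with probability at most $2Ne^{-L}$.

At most $K$ tickets are subject to (E3), since their segments are disjoint and each contains a one. Whether a ticket is subject to (E3) is known before $h_s$ is drawn. The normalizing sum in step 3 is at least one, because of $h^*$. So (E3) fails with probability at most $KNe^{1-L}$.

The numbers $K,Q,R$ are bounded by a fixed polynomial in $NL\Lambda/\varepsilon$. For large enough $C$, the expected number of non-critical mistakes is therefore at most one, and
$$Q\big(\Pr[\mathcal E^c]+2e^{-L}\big)\le1. \tag{5}$$

**Step 2: The potential.** Define
$$\psi_t=\ln\sum_{h\in\mathcal H}\exp\big(-\min\{c_t(h)/D,L\}\big),\qquad\delta_t=\psi_{t-1}-\psi_t .$$
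These numbers depend only on the stream. We have $0\le\psi_t\le\ln N$ and $\delta_t\ge0$.

Let $\rho=1/864$. An *epoch* is a maximal interval of times on which $\lfloor\psi_t/\rho\rfloor$ is constant. The number of epochs is $n_{\rm ep}\le1+864\ln N$.

For a position $j$ and a band $i$, put
$$F(j,i)=\{t\text{ in the epoch of }j:\ d_i<t-j\le3d_{i+1}\},\qquad\delta(j,i)=\sum_{t\in F(j,i)}\delta_t .$$
Since $d_{i+3}>3d_{i+1}$, each time belongs to $F(j,i)$ for at most three bands. Thus
$$\sum_i\delta(j,i)\le3\rho. \tag{6}$$

For a ticket $s=(i,S,\omega)$, let $S^*$ be the part of $S$ in the epoch of $\max S$. Define its *window* $F_s=\bigcap_{j\in S^*}F(j,i)$, and put $\delta(s)=\sum_{t\in F_s}\delta_t$. The window is empty or is an interval starting at $u_s+1$.

If $\kappa_s=1$ and $c_{u_s}(h_s)\le D(L-1)$, let
$$X_s=\min\{1,\ (\text{number of errors of }h_s\text{ in }F_s)/D\}.$$
Otherwise let $X_s=0$.

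When $\kappa_s=1$, the hypothesis $h_s$ is drawn in proportion to its term in $e^{\psi_{u_s}}$. During $F_s$, this term loses at least a fraction $1-e^{-X_s}\ge X_s/2$ of its value. Conditionally on everything before the draw, we get
$$\mathbb E X_s\le2(1-e^{-\delta(s)})\le2\delta(s). \tag{7}$$

**Step 3: Charging mistakes to tickets.** Let $n=\sum_tb_t$ and $v_s=\min\{W,r_{k(i)}m\}$. We claim that on $\mathcal E$,
$$n\le Dn_{\rm ep}+18\sum_sv_sX_s. \tag{8}$$

Set aside the first $D$ ones of each epoch, and consider any other one, at time $t$. This time is critical. By (E1), all voting power at time $t-1$ goes to tickets whose segments end at or after the earliest of the $D$ preceding ones.

For each such ticket, $\max S$ is in the epoch of $t$, and fewer than $D$ ones lie strictly between $\max S$ and $t$. The ticket is live at $t-1$, so (2) gives $t\in F_s$. By (E1), it has $\kappa_s=1$ and voting power at most $\frac32v_s$. By (E3), it has $c_{u_s}(h_s)\le D(L-1)$.

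Charge each ticket that votes wrongly at time $t$ its voting power. The charges at time $t$ add up to at least $W/2$.

A ticket is charged at most $D$ times, since it is charged only at the first $D$ ones after its segment. There are two cases.

- If it votes with $h_s$ whenever it is charged, then each charge is an error of $h_s$ in $F_s$.
- Otherwise $h_s\notin A_{t-1}$ at some charge. By (E2), $c_{t-1}(h_s)>DL$. So $h_s$ made more than $D$ errors in $(u_s,t-1]\subseteq F_s$, and $X_s=1$.

In both cases the ticket is charged at most $DX_s$ times. Hence $(n-Dn_{\rm ep})W/2\le\frac32D\sum_sv_sX_s$, which is (8) since $D=6W$.

**Step 4: Summing the charges.** Fix $a\ge0$. Apply Fact 2.3 and (7) to the draws in order of publication. Except with probability $e^{-a}$,
$$\sum_sv_sX_s\le4\sum_sv_s\delta(s)+Wa. \tag{9}$$

Put
$$Y_j=b_j\sum_{i\text{ picked by }j}r_{k(i)}\,\delta(j,i).$$
We have $\delta(s)\le\delta(j,i)$ for every $j\in S^*$. So the tickets with $S^*=S$ contribute at most $\sum_jY_j$ to $\sum_sv_s\delta(s)$.

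For every other ticket, $S^*$ contains the first time of an epoch. There is at most one such ticket for each band and epoch. By (6), these tickets contribute at most $3\rho Wn_{\rm ep}$.

Now reveal the picks in order of position, as in Lemma 3.3. By (6), $Y_j$ lies in $[0,3\rho r]$ and has conditional mean at most $3\rho b_j$. By Fact 2.3, except with probability $e^{-a}$,
$$\sum_sv_s\delta(s)\le6\rho n+3\rho ra+3\rho Wn_{\rm ep}. \tag{10}$$

Combining (8), (9) and (10) gives
$$n\le Dn_{\rm ep}+\frac n2+\frac{ra+Wn_{\rm ep}}4+18Wa .$$
Since $r\le W=D/6$, we conclude that
$$\Pr\big[\mathcal E\text{ and }n>3Dn_{\rm ep}+7Da\big]\le2e^{-a}. \tag{11}$$

Integrating over $a$ gives $\mathbb E[n\mathbf 1_{\mathcal E}]=O(D\log N)$. For large $C$ we have $3n_{\rm ep}<L$, so (11) with $a=L$ gives $\Pr[\mathcal E\text{ and }n=K]\le2e^{-L}$.

If $\mathcal E$ holds and $n<K$, the learner makes exactly $n$ mistakes. In all other cases, the critical times contribute at most one expected mistake by (5), and the non-critical times contribute at most one more. The expected total is $O(D\log N)$. ∎

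## 5 Lower Bounds on the Privacy Expiration

### 5.1 The Class Must Be Finite

**Lemma 5.1.** *Suppose $|\mathcal H|\ge N\ge2$ and a private learner has mistake bound $M$ against oblivious adversaries. Then $M\ge\frac18\min\{n,\ \ln N/G(n)\}$ for every integer $n\ge1$.*

*Proof.* Put $\gamma=\max\{G(n),\ln(2N)/n\}$. Start with a set $V$ of $N$ hypotheses. We build a fixed stream, keeping in $V$ the hypotheses consistent with it.

While $|V|>1$, choose a point $x$ on which $V$ disagrees. Let $y$ be its minority label, given by a fraction $q\in[1/N,1/2]$ of $V$. Let $m=1+\lfloor\ln(2/q)/\gamma\rfloor\le n+1$. Let $p$ be the expected fraction of mistakes on $m$ appended copies of $(x,1-y)$.

If $p\ge q/4$, append these copies. Their expected number of mistakes is at least
$$\frac{mq}4\ge\frac{q\ln4}{4\gamma}\ge\frac1{4\gamma}\ln\frac1{1-q}.$$

Otherwise append $m$ copies of $(x,y)$. Each prediction on them depends on at most $m-1$ changed examples, all of age at most $n$. By Fact 2.1, the expected fraction of correct predictions is at most $e^{(m-1)\gamma}p\le1/2$. So they cause at least $m/2\ge\ln(1/q)/(2\gamma)$ expected mistakes.

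In both cases the learner pays at least $1/(4\gamma)$ times the decrease in $\ln|V|$. Hence $M\ge\ln N/(4\gamma)$, which implies the claim. ∎

### 5.2 Oblivious Adversaries Force Logarithmic Expiration

A nontrivial class has a *dummy example* and a point $x$ such that either label of $x$ is realizable together with the dummy. Write $\hat y_t=f_{t-1}(x)$. Let $P$ be the law of $(\hat y_t)_{t\ge1}$ on the stream of dummies.

The next lemma adapts the greedy insertion and binary search argument of Li, Wang and Ye [13] to arbitrarily large privacy loss.

**Lemma 5.2.** *Suppose a private learner for a nontrivial class makes at most $M\ge1$ expected mistakes on every realizable stream of length $T$. Then $512\,M\,G(T)\ge\lfloor\log_2(T/(66M))\rfloor$.*

*Proof.* For some label $y$, at least $T/2$ times satisfy $P(\hat y_t=y)\le1/2$. Put $m=\lceil32M\rceil$ and $k=\lfloor\log_2(T/(2m))\rfloor$. We may assume $k\ge1$. From these times, form successive groups $B_0,\dots,B_{2^k-1}$ of size $m$.

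For each $J\in\{0,\dots,2^k-1\}$, build a stream from left to right. At a time $t\ge\min B_J$, insert $(x,y)$ if the stream built so far gives $\Pr[\hat y_t\ne y]>1/4$. Use the dummy everywhere else. There are at most $4M$ insertions.

On this stream, choose $t$ uniformly from $B_i$. The probability that $\hat y_t=y$ is at most $1/2$ if $i<J$. It is at least $\frac78\cdot\frac34>\frac58$ if $i\ge J$.

Let $J$ be uniform, and let $Y=(\hat y_1,\dots,\hat y_T)$. Condition on a prefix of the binary expansion of $J$. Let $i$ be the largest index with this prefix whose next bit is zero. Testing a random time of $B_i$ shows that the two values of the next bit give laws of $Y$ at total variation distance at least $1/8$.

By Pinsker's inequality, this bit has conditional mutual information at least $1/128$ nats with $Y$. The chain rule gives $I(J;Y)\ge k/128$.

By Fact 2.1, the law of $Y$ given $J$ has relative entropy at most $4MG(T)$ with respect to its law under $P$. So $I(J;Y)\le4MG(T)$. Finally, $2m\le66M$. ∎

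### 5.3 Adaptive Adversaries Force Linear Expiration

On the stream of dummies, the learner must keep predicting each label at a constant rate. Otherwise an adversary could wait until it commits to one label and then present the other. Once it has learned a label, it must almost stop predicting the opposite one. Over $d$ steps, these two behaviours are exponentially far apart.

**Lemma 5.3.** *If a private learner for a nontrivial class has a finite mistake bound against adaptive adversaries, then $\liminf_{d\to\infty}G(d)/d>0$.*

*Proof.* Let $M\ge1$ be a mistake bound, and put
$$m=\lceil8M\rceil,\qquad p=\tfrac12e^{-mG(m)},\qquad\gamma=\frac p{64m}.$$
Our adversaries are deterministic and choose example $t$ from $\hat y_1,\dots,\hat y_{t-1}$. A string of predictions then determines the stream. Its probability in the interaction equals its probability on that fixed stream, so Fact 2.1 applies string by string.

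*The learner rarely commits.* Let $\sigma$ be the first $t\ge0$ with
$$P(\hat y_{t+1}=\dots=\hat y_{t+m}=1\mid\hat y_1,\dots,\hat y_t)>1-p,$$
or $\infty$ if there is none. Consider the adversary that sends dummies through time $\sigma$ and then $m$ copies of $(x,0)$. Given the history up to $\sigma$, the probability that any of these copies is predicted correctly is at most $e^{mG(m)}p=1/2$. Hence $M\ge\frac m2P(\sigma<\infty)$, and so $P(\sigma<\infty)\le1/4$.

*Few examples change its behaviour for a long time.* Fix $j$ and an integer $k\ge64M/p$, and put $d=km$. A second adversary sends dummies through time $j$. At a time $t\in(j,j+d]$, it sends $(x,1)$ if the conditional probability of $\hat y_t=0$, given the earlier predictions in this interaction, is at least $\gamma$. Otherwise it sends a dummy.

The expected number of insertions is at most $M/\gamma$. The expected number of zeros among $\hat y_{j+1},\dots,\hat y_{j+d}$ is at most $M+\gamma d\le pk/32$.

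Let $\mathcal S$ be the set of prediction strings of length $j+d$ that have $\sigma>j$, cause at most $8M/\gamma$ insertions, and contain fewer than $pk/4$ zeros after time $j$. By Markov's inequality, $\mathcal S$ has probability at least $1-\frac14-\frac18-\frac18=\frac12$ in this interaction. By Fact 2.1,
$$P(\mathcal S)\ge\tfrac12\exp(-8MG(d)/\gamma).$$

*Comparison.* Divide $(j,j+d]$ into $k$ groups of $m$ steps. Under $P$, on the event $\sigma=\infty$, each group has conditional probability at least $p$ of containing a zero, given the predictions before it. Fact 2.3 with $a=pk/4$ gives
$$P(\mathcal S)\le e^{-pk/4}+P(j<\sigma<\infty).$$
The last term tends to zero as $j\to\infty$. Therefore
$$G(km)\ge\frac\gamma{8M}\Big(\frac{pk}4-\ln2\Big)$$
for all large $k$. Since $G$ is non-decreasing, the lemma follows. ∎

**Proof of necessity in Theorem 1.2.** If $\mathcal H$ is infinite, let $N\to\infty$ and then $n\to\infty$ in Lemma 5.1. The two conditions on $g$ follow from Lemmas 5.2 and 5.3. ∎

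### 5.4 Near-Optimality of the Mistake Bound

**Lemma 5.4.** *Let $\mathcal H$ be the class of parities on $\mathbb F_2^n$, where $n\ge56$. If an integer $m\ge1$ satisfies $mG(mn)\le n/50$, then every private learner has mistake bound at least $m\lfloor n/2\rfloor/4$ against oblivious adversaries.*

The proof is in Appendix A.

**Proof of Theorem 1.4.** For the first claim, take $n=\lceil\varepsilon^{-1}\ln N\rceil$ in Lemma 5.1. For parities on $n$ bits, take $m=\lfloor n/(50\varepsilon\log_2(n^2/\varepsilon+2))\rfloor$ in Lemma 5.4. This is positive once $n$ exceeds an absolute constant, and the first claim covers smaller $n$. For the last claim, Lemma 5.2 shows that for large $T$, either $M\ge\sqrt T$ or $M=\Omega(\varepsilon^{-1}\log^{1-\lambda}T)$. ∎

## 6 Conclusion

We characterized the classes and expiration functions that allow finite mistake bounds under pure privacy. The required growth is logarithmic for fixed streams and linear for streams that react to the published classifiers.

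Several quantitative questions remain open. For constant $\varepsilon$, a factor $\log\log N$ separates our worst-case bounds at the logarithmic threshold. We have not determined the best dependence on $N$ against adaptive adversaries. Our learners enumerate the class, so they are not efficient for exponentially large classes. It would also be interesting to extend the results to streams on which every hypothesis makes some errors.

## Appendix A: Proof of Lemma 5.4

We show that an accurate learner reveals $\Omega(n^2)$ bits about its input. The use of Fourier analysis on subspaces is in the spirit of Raz's memory lower bound for parities [18].

Put $k=\lfloor n/2\rfloor$. Choose a uniform target $a\in\mathbb F_2^n$. Independently, choose a uniform chain of subspaces
$$V_0\subset V_1\subset\dots\subset V_k=\mathbb F_2^n,\qquad\dim V_i=n-k+i.$$
In stage $i=0,\dots,k-1$, present $m$ independent uniform points of $V_i$, labelled by $a$. This is a distribution over fixed realizable streams.

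Let $\tilde f_i$ be the classifier used for prediction in a uniformly random round of stage $i$. Define
$$\chi_i(x)=(-1)^{\tilde f_i(x)+\langle a,x\rangle},\qquad Z_i=\tfrac12\Big(\mathbb E_{x\in V_i}\chi_i(x)-\mathbb E_{x\in V_{i+1}\setminus V_i}\chi_i(x)\Big).$$
Let $B$ be the number of indices with $Z_i\ge1/8$.

**Accuracy makes $B$ large.** The classifier $\tilde f_i$ depends on $a$ only through its values on $V_i$. Given these values, the label of any point outside $V_i$ is uniform. So the second average in $Z_i$ has expectation zero.

Suppose the mistake bound is below $mk/4$. Then $\mathbb E\sum_iZ_i\ge k/4$. Since $Z_i\le1$, this gives $\mathbb EB\ge k/8$.

**Privacy makes $B$ small.** Consider a reference experiment in which the classifiers are generated on one fixed stream, independently of $a$ and the chain. Fix the classifiers and $a$, and reveal the chain from the top down.

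Given $V_{i+1}$, the subspace $V_i$ is the kernel of a uniform nonzero linear form on $V_{i+1}$. The variable $Z_i$ is the corresponding Fourier coefficient of $\chi_i$ on $V_{i+1}$. By Parseval's identity, at most $64$ coefficients are at least $1/8$. So the conditional probability of $Z_i\ge1/8$ is at most $\beta=2^{6-n/2}$. It follows that $\beta^{-B}$ has expectation at most $2^k$ in the reference experiment.

By Fact 2.1, the true experiment has density at most $e^{mkG(mn)}$ with respect to the reference experiment. Jensen's inequality now gives
$$\frac k8\ln\frac1\beta\le\ln\mathbb E\,\beta^{-B}\le mkG(mn)+k\ln2 .$$
Thus $mG(mn)\ge(n/16-7/4)\ln2>n/50$ for $n\ge56$, a contradiction. ∎
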